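# A Short Proof of Asymptotic Normality in Gaussian Process Semiparametric Regression under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regression model containing an unknown function, the function may be eliminated by treating it as a Gaussian process and estimating the regression parameter by generalized least squares. The main theorem of He and Severini (2016) asserts that this estimator is consistent and asymptotically normal. A short, self-contained proof is given, with two requirements made explicit: one of the bounds in their conditions holds uniformly on a connected set of parameter values, and the estimator of the covariance parameter is consistent. Counterexamples show that neither requirement can be deleted, so the theorem is false if read literally. No rate of convergence is needed for the covariance parameter. Under the uniform bound and their conditions, including the one on the observed information, a consistent local maximizer of the restricted likelihood is shown to exist.

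*Keywords:* Partially linear model, Feasible generalized least squares, Morrey's inequality, Restricted likelihood.

## 1. Introduction

Suppose that the mean of a normal response is the sum of a linear term, with coefficient $\beta$, and an unknown fixed function $\gamma$. One way to estimate $\beta$ is to move $\gamma$ from the mean into a working covariance matrix $V(\theta)$, estimate $\theta$ by restricted maximum likelihood (REML), and apply generalized least squares. This is the Gaussian process semiparametric regression method of He and Severini (2016), referred to below as HS. Their main result, Theorem 4.2, asserts that the resulting estimator $\hat\beta$ is consistent and asymptotically normal.

The argument in HS splits the restricted score into five terms and obtains a limit theorem for $\hat\theta$ from an unpublished result on misspecified models. It then transfers that theorem to $\hat\beta$ through several mean-value expansions. These expansions evaluate derivatives at random points, whereas the conditions control them only at fixed points.

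Generalized least squares with an estimated covariance matrix has a long history; see, e.g., Amemiya (1973) and Mandy and Martins-Filho (1994) for linear models without an unknown function. Gilbert, Ogburn, and Datta (2024) allow any continuous $\gamma$ in a spatial model and prove consistency for a fixed working covariance.

Here the problem is reduced to one calculation: the derivative with respect to $\theta$ of the normalized estimating function for $\beta$ is a normal vector with bounded mean and covariance. An elementary form of Morrey's inequality then shows that any consistent estimator of $\theta$ may be replaced by its limit. No limit distribution or rate for $\hat\theta$ is needed, and no theory of misspecified likelihoods is used.

The tools are not new. Eliminating a preliminary estimator by stochastic equicontinuity is standard (Andrews, 1994), and Morrey's inequality is textbook material (Evans, 2010, Section 5.6.2). Sobolev inequalities have been used to make moment bounds uniform in a parameter by Yoshida (2011), among others. The closest precedent is Bachoc (2014, Appendix C of the arXiv version), who combines Sobolev embedding with Gaussian moments to study prediction with a consistently estimated covariance parameter. The existence of a consistent local maximizer is proved by the classical method of Cramér (1946).

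The theorem of HS cannot be proved exactly as printed, because that statement is false. We obtain both of its conclusions, with the same limiting covariance matrix, after two corrections.

1. Their bound (B3) must hold uniformly on a connected set containing the limit of $\hat\theta$ and a point with the true error covariance. This is automatic if the parameter space is connected and their constant $C_3$ does not depend on $\theta$.
2. The maximizer $\hat\theta$ must be a consistent one. The proof in HS also uses this, although it does not follow from the hypotheses of their theorem. We prove that a consistent local maximizer exists under their Conditions A–E and the uniform bound.

Section 2 describes the model and the estimators, and Section 3 states the conditions and results. Section 4 gives a counterexample for each correction. The proofs, which do not depend on the examples, are in the Appendix.

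## 2. Review of the Model and the Estimators

### 2.1. The model

Let
$$Y=X\beta_0+g+\epsilon,\qquad \epsilon\sim N_n(0,\Omega_{\phi_0}),$$
where $X$ is a fixed $n\times p$ matrix of rank $p$, $g=(\gamma(z_1),\dots,\gamma(z_n))^T$ is nonrandom, and $\Omega_\phi$ is a parametric covariance matrix. A covariance function $K_\lambda$ gives a matrix $\Sigma_\lambda$ with entries $K_\lambda(z_i,z_j)$. The working covariance matrix is
$$V=V(\theta)=\Omega_\phi+\Sigma_\lambda,\qquad \theta=(\phi,\lambda)\in\Theta\subset\mathbb R^k .$$
The dimensions $p$ and $k$ are fixed. Write $\partial_i=\partial/\partial\theta_i$ and $V_i=\partial_iV$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

### 2.2. Estimation

The generalized least squares estimator and the restricted log-likelihood are
$$\hat\beta(\theta)=(X^TV^{-1}X)^{-1}X^TV^{-1}Y,$$
$$\ell_R(\theta)=-\tfrac12\log|V|-\tfrac12\log|X^TV^{-1}X|-\tfrac12\{Y-X\hat\beta(\theta)\}^TV^{-1}\{Y-X\hat\beta(\theta)\}.$$
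Given an estimator $\hat\theta$, put $\hat\beta=\hat\beta(\hat\theta)$. In HS, $\hat\theta$ is a maximizer of $\ell_R$.

## 3. Asymptotic Properties

### 3.1. Basic approach

Define
$$H_n(\theta)=\frac{X^TV^{-1}X}{n},\qquad Z_n(\theta)=\frac{X^TV^{-1}(g+\epsilon)}{\sqrt n},$$
so that
$$\sqrt n\{\hat\beta(\theta)-\beta_0\}=H_n(\theta)^{-1}Z_n(\theta).\tag{1}$$
At a fixed point $\theta^*$ the limit of (1) is easy to find. The difficulty is to show that $Z_n(\hat\theta)-Z_n(\theta^*)$ is small. The mean-value theorem bounds this difference by a derivative at a random point. Morrey's inequality bounds it by an integral of the derivative over a fixed ball, and the expectation of that integral can be computed one point at a time.

### 3.2. Regularity conditions

Conditions A–E are those of HS, in the present notation.

**Condition A** The set $\Theta$ is open. Both $\Omega_\phi$ and $\Sigma_\lambda$ are positive definite and twice continuously differentiable.

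Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $\Omega_\phi^{-1/2}\Sigma_\lambda\Omega_\phi^{-1/2}$, with eigenvalues $\mu_1,\dots,\mu_n$, and let $\alpha_j=q_j^T\Omega_\phi^{-1/2}g$.

**Condition B** At each $\theta$ there are constants $C_1,C_2,C_3$ such that, for all $n$, $i$, $j$,
$$\sum_{m=1}^n\frac{|\alpha_m|}{1+\mu_m}\le C_1,\tag{B1}$$
$$\|X^T\Omega_\phi^{-1/2}q_j\|\le C_2,\tag{B2}$$
$$|a^TV_ia|\le C_3\,a^T\Omega_\phi a\quad\text{for all }a\in\mathbb R^n.\tag{B3}$$

Inequality (B3) is another way of writing $\|\Omega_\phi^{-1/2}V_i\Omega_\phi^{-1/2}\|\le C_3$.

**Condition C** The following hold at each $\theta$.

(C1) The matrices $H_n(\theta)$ and $X^TV^{-1}\Omega_{\phi_0}V^{-1}X/n$ have positive definite limits $H(\theta)$ and $\tilde\Psi(\theta)$, and $X^TV^{-1}\epsilon/\sqrt n\xrightarrow{D}N_p(0,\tilde\Psi(\theta))$.

(C2) For each $i$, $X^TV^{-1}V_iV^{-1}X/n$ has a positive definite limit and $X^TV^{-1}V_iV^{-1}\epsilon=o_p(n)$.

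**Condition D** At some point $\theta^*=(\phi^*,\lambda^*)\in\Theta$, the matrices $M_i=V^{-1}V_iV^{-1}$ satisfy
$$-\operatorname{tr}(V^{-1}V_i)+g^TM_ig+\epsilon^TM_i\epsilon=o_p(n),\qquad g^TM_i\epsilon=o_p(n).$$

**Condition E** There is a positive definite matrix $\mathcal I$ such that $-\nabla^2\ell_R(\theta)/n\xrightarrow{p}\mathcal I$ as $\theta\to\theta^*$ and $n\to\infty$. This joint limit is understood in the usual sense: whenever $\delta_n\to0$,
$$\sup_{\|\theta-\theta^*\|\le\delta_n}\|\nabla^2\ell_R(\theta)/n+\mathcal I\|\xrightarrow{p}0 .$$

The next condition is not stated in HS.

**Condition U** Inequality (B3) holds with a single constant $C_3$ on a connected open set $\Theta_0\subset\Theta$ that contains $\theta^*$ and some point $(\phi_0,\lambda_0)$.

For connected $\Theta$, it is enough that $C_3$ be bounded on compact sets. No uniformity is required of $C_1$, of $C_2$, or of the limits in Condition C.

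### 3.3. Main results

The first theorem supplies a consistent REML estimator.

**Theorem 3.1** *Under Conditions A–E and U, there is a sequence $\hat\theta\xrightarrow{p}\theta^*$ that is, with probability tending to one, a local maximizer of $\ell_R$.*

The second is the corrected form of Theorem 4.2 of HS.

**Theorem 3.2** *Let $\theta^*\in\Theta$. Suppose that Conditions A and U hold, and that (B1), (B2) and (C1) hold at $\theta^*$. If $\hat\theta$ is any estimator with $\hat\theta\xrightarrow{p}\theta^*$, then*
$$\hat\beta\xrightarrow{p}\beta_0\qquad\text{and}\qquad\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N_p(0,\Psi),$$
*where $\Psi=H(\theta^*)^{-1}\tilde\Psi(\theta^*)H(\theta^*)^{-1}$.*

Thus the conclusions of HS hold under Conditions A–D and U for the global maximizer of $\ell_R$ whenever it is consistent. Under Conditions A–E and U they hold for the local maximizer of Theorem 3.1.

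## 4. Examples

### 4.1. Example 1: A restricted likelihood with two local maxima

This example shows that Conditions A–E and U do not give the stated limit for the global maximizer.

Take $X=(1,\dots,1)^T$, $g=0$, $\Omega_\phi=\phi I_n$, $\phi_0=6$ and $\Theta=(0.5,7)\times(1.95,5)$. Let $\Sigma_\lambda$ be diagonal, with entry $\lambda$ in the odd positions and $\lambda+d(\lambda)$ in the even positions, where
$$d(\lambda)=5+\tfrac54(\lambda-4)^2(\lambda-3).$$
Both entries have positive derivative, since $d'\ge-5/12$, and both exceed 1. The odd and even observations have working variances $v_1=\phi+\lambda$ and $v_2=\phi+\lambda+d(\lambda)$. Taking the $q_j$ to be coordinate vectors, Conditions A–C hold with constants free of $\theta$, and so does Condition U. The formula for $\Psi$ becomes $12(v_1^2+v_2^2)/(v_1+v_2)^2$.

Let $n_r$, $\bar Y_r$ and $S_r$, $r=1,2$, be the sizes, means and centered sums of squares of the two groups. Put $\Delta=\bar Y_1-\bar Y_2$ and $w=n(v_1/n_1+v_2/n_2)$. Apart from an additive constant, $-2\ell_R$ equals
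$$F(v)=\sum_{r=1}^2\Big\{(n_r-1)\log v_r+\frac{S_r}{v_r}\Big\}+\log w+\frac{n\Delta^2}{w}.\tag{2}$$
Here $S_r/n_r\xrightarrow{p}6$ and $\sqrt n\Delta\xrightarrow{D}N(0,24)$. Hence the first two derivatives of $\ell_R/n$ converge in probability, uniformly on compact sets, to those of
$$L(\theta)=-\tfrac14\{h(v_1)+h(v_2)\},\qquad h(v)=\log v+6/v .$$
By the law of large numbers, Condition D is equivalent to $\nabla L(\theta^*)=0$. Condition E holds if $\nabla^2L(\theta^*)$ is negative definite. Each of the following points meets both requirements.

* At $\theta^*=(4,2)$ we have $v=(6,6)$, $h'(6)=0$ and $h''(6)>0$. The map $\theta\mapsto v$ has nonsingular Jacobian because $d'(2)\ne0$. Here $\Psi=6$.
* At $\theta^*=(1,4)$ we have $v=(5,10)$, $d'(4)=0$ and $h'(10)=-h'(5)=1/25$. The matrix
$$-4\nabla^2L=\{h''(5)+h''(10)\}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{d''(4)}{25}\begin{pmatrix}0&0\\0&1\end{pmatrix}$$
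is positive definite because $h''>0$ on $(0,12)$ and $d''(4)>0$. Here $\Psi=20/3$.

The printed theorem therefore assigns two different limits to one estimator.

To see which is correct, minimize $F$ over $(0,\infty)^2$. Since $w\ge v_1$,
$$F(v)\ge G(v)=\sum_r(m_r\log v_r+S_r/v_r),\qquad m_1=n_1,\quad m_2=n_2-1 .$$
The sublevel sets of $G$ are compact, so $F$ has a minimizer. The minimizer of $G$ is given by $\tilde v_r=S_r/m_r$, and every minimizer $\hat v$ of $F$ satisfies
$$\sum_r m_r\Big(\log\frac{\hat v_r}{\tilde v_r}+\frac{\tilde v_r}{\hat v_r}-1\Big)=G(\hat v)-G(\tilde v)\le F(\tilde v)-G(\tilde v)=O_p(1).$$
Hence $\hat v\xrightarrow{p}(6,6)$, which is interior to the range of $\theta\mapsto v$. So a global maximizer of $\ell_R$ exists with probability tending to one, and $\hat\beta$ averages $\bar Y_1$ and $\bar Y_2$ with weights tending to $1/2$. It follows that $\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N(0,6)$, and the printed conclusion fails for $\theta^*=(1,4)$.

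The point $\theta^*=(1,4)$ also shows why the limit $\sqrt n(\hat\theta-\theta^*)\xrightarrow{D}N(0,\mathcal I^{-1})$, asserted in Theorem 4.1 of HS, is not available even for a consistent local maximizer. By Condition E and Taylor's theorem, it would imply $\nabla\ell_R(\theta^*)/\sqrt n\xrightarrow{D}N(0,\mathcal I)$. This is impossible, because $d'(4)=0$ makes the two components of $\nabla\ell_R(\theta^*)$ equal.

### 4.2. Example 2: Bounds that are not uniform

This example shows that, without Condition U, $\hat\beta$ can be inconsistent even though Conditions A–E hold and the global maximizer $\hat\theta$ is consistent.

Start from Example 1, with $\lambda$ restricted to $(1.95,3)$. There $d'>0$, so $\theta\mapsto v$ is a diffeomorphism onto its range. Thus $\theta^*=(4,2)$ is the only point satisfying Condition D, and $\hat\theta\xrightarrow{p}\theta^*$.

Moreover, $P(\hat\lambda=2)\to0$. Indeed, $\lambda=2$ means $v_1=v_2$, and the two stationarity equations for (2) then express $S_1$ as a linear combination of $S_2$ and $\Delta^2$. This has probability zero, since $S_1$ has a density and is independent of $(S_2,\Delta)$. We may therefore choose $0<\eta_n<\delta_n\to0$ with
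$$P(\eta_n\le|\hat\lambda-2|\le\delta_n)\to1 .$$

Let $b=b_n(\lambda)$ be smooth, equal to $\sqrt n$ when $\eta_n\le|\lambda-2|\le\delta_n$, and zero unless $\eta_n/2<|\lambda-2|<2\delta_n$. With $s=(1,-1,1,\dots)^T$, replace $\Sigma_\lambda$ by
$$\Sigma_\lambda+\{(bX+s)(bX+s)^T-ss^T\}/n.\tag{3}$$
This matrix is positive definite, because the eigenvalues of $\Sigma_\lambda$ exceed 1. The matrices (3) come from a single block-diagonal covariance function if different design points are used for each $n$. Each fixed $\theta$ has a neighborhood on which $b_n=0$ once $n$ is large (the neighborhood may depend on $n$). Hence Conditions A–D still hold, with constants depending on $\theta$.

Let the columns of $T$ be an orthonormal basis of the orthogonal complement of $X$. Two standard facts (Searle, Casella, and McCulloch, 1992) are that $\ell_R$ depends on $V$ only through $T^TVT$, and that
$$Y-X\hat\beta(\theta)=VPY,\qquad P=T(T^TVT)^{-1}T^T .$$
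The change (3) leaves $T^TVT$ unaltered. It therefore does not affect $\ell_R$, $\hat\theta$, $P$ or Condition E. Since $X^TP=0$, it subtracts from $\hat\beta(\theta)$ the quantity
$$b\,s^TPY/n=2b\Delta/w .$$
At $\hat\theta$ we have $w\xrightarrow{p}24$, and $b=\sqrt n$ with probability tending to one. Consequently $\hat\beta-\beta_0\xrightarrow{D}N(0,1/6)$, and $\hat\beta$ is inconsistent.

## 5. Discussion

The restricted likelihood plays no part in the proof of Theorem 3.2. Under the conditions of that theorem, a parameter chosen by maximum likelihood or cross-validation serves equally well, provided that it converges in probability to $\theta^*$. Condition (C2) is not used in either proof.

The connectedness in Condition U is used only to show that $a^T\Omega_{\phi_0}a\le\kappa\,a^T\Omega_{\phi^*}a$ for all $a$, with $\kappa$ independent of $n$. When this is known directly, as it is if $\phi^*=\phi_0$ or $\Omega_\phi=\phi I_n$, uniformity of (B3) near $\theta^*$ suffices. Example 2 shows that Condition U cannot be deleted; it does not address connectedness separately.

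Given (C1), normality of the errors is used only to bound one moment in Lemma A.1. Both theorems therefore hold for non-normal errors such that $E|a^T\epsilon|^{2k}\le c\,(a^T\Omega_{\phi_0}a)^k$ for all $a$ and $n$, with $c$ fixed. HS anticipated an extension of this kind in their Section 6.

## Appendix: Technical Details

Fix a closed ball $\mathcal B\subset\Theta_0$ of positive radius centered at $\theta^*$, and write $V_*=V(\theta^*)$. Below, "bounded" means bounded in norm uniformly in $n$ and in $\theta\in\mathcal B$.

**Lemma A.1** *Suppose that Conditions A and U hold, and that (B1), (B2) and (C1) hold at $\theta^*$. Then $Z_n(\theta^*)\xrightarrow{D}N_p(0,\tilde\Psi(\theta^*))$, and both $\partial_iH_n(\theta)$ and $E\|\partial_iZ_n(\theta)\|^{2k}$ are bounded.*

*Proof.* Multiplying the data by $\Omega_{\phi^*}^{-1/2}$, and transforming $X$, $g$ and the covariance matrices accordingly, changes neither $H_n$, $Z_n$ nor the hypotheses. So assume that $\Omega_{\phi^*}=I_n$. At $\theta^*$ we then have $V_*^{-1}g=\sum_j\alpha_jq_j/(1+\mu_j)$ and $\|X^Tq_j\|\le C_2$, which give
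$$\|V_*^{-1}g\|\le C_1,\qquad\|X^TV_*^{-1}g\|\le C_1C_2,\qquad\|X\|\le C_2\sqrt n .$$
The second inequality and (C1) prove the first assertion.

For a unit vector $a$, the function $\theta\mapsto\log(a^T\Omega_\phi a)$ vanishes at $\theta^*$. Its partial derivatives are at most $C_3$ in absolute value on $\Theta_0$, since each $\partial_i\Omega_\phi$ is either $V_i$ or $0$. Integrating along the radii of $\mathcal B$, and along a fixed polygonal path in $\Theta_0$ to $(\phi_0,\lambda_0)$, shows that $\Omega_\phi$, $\Omega_\phi^{-1}$ and $\Omega_{\phi_0}$ are bounded.

Now $\|V^{-1}\|\le\|\Omega_\phi^{-1}\|$ and $\|V_i\|\le C_3\|\Omega_\phi\|$. Hence $V^{-1}$ and $V_i$ are bounded, and so is $V-V_*$, by integration along a radius. Therefore
$$V^{-1}g=\{I_n-V^{-1}(V-V_*)\}V_*^{-1}g\qquad\text{and}\qquad R_i=X^TV^{-1}V_i/\sqrt n$$
are bounded. Finally,
$$\partial_iH_n=-R_iV^{-1}X/\sqrt n,\qquad\partial_iZ_n=-R_iV^{-1}g-R_iV^{-1}\epsilon .$$
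The first expression is bounded. The second is a $p$-variate normal vector with bounded mean and covariance, so its moment of order $2k$ is bounded. $\square$

**Lemma A.2 (Morrey's inequality)** *If $f$ is a continuously differentiable real function on $\mathcal B$, then for all $\theta\in\mathcal B$,*
$$|f(\theta)-f(\theta^*)|\le c_k\,J(f)\,\|\theta-\theta^*\|^{1/2},\qquad J(f)=\Big(\int_{\mathcal B}\|\nabla f\|^{2k}\Big)^{1/(2k)},$$
*where $c_k$ depends only on $k$.*

*Proof.* Let $\delta=\|\theta-\theta^*\|>0$, let $\xi$ be uniform on the ball of radius $\delta$ about $\theta^*$, and let $y$ be either $\theta$ or $\theta^*$. For $0<t\le1$, the point $y+t(\xi-y)$ is uniform on a ball of radius $t\delta$ inside $\mathcal B$. The volume of that ball is proportional to $(t\delta)^k$, so Hölder's inequality gives
$$E\|\nabla f(y+t(\xi-y))\|\le c\,(t\delta)^{-1/2}J(f),$$
with $c$ depending only on $k$. Since $\|\xi-y\|\le2\delta$,
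$$|Ef(\xi)-f(y)|\le2\delta\int_0^1c\,(t\delta)^{-1/2}J(f)\,dt=4c\,\delta^{1/2}J(f).$$
Add the bounds for the two choices of $y$. $\square$

### Proof of Theorem 3.1

Completing the square gives
$$2\ell_R(\theta)=\big\{-\log|V|-(g+\epsilon)^TV^{-1}(g+\epsilon)\big\}+\big\{Z_n^TH_n^{-1}Z_n-\log|nH_n|\big\}.$$
At $\theta^*$, the gradient of the first bracket is $o_p(n)$ by Condition D. The gradient of the second is $O_p(1)$ by (C1) and Lemma A.1. Choose $\delta_n\downarrow0$ so slowly that $\nabla\ell_R(\theta^*)=o_p(n\delta_n)$. By Condition E and Taylor's theorem, uniformly on the sphere $\|\theta-\theta^*\|=\delta_n$,
$$\ell_R(\theta)-\ell_R(\theta^*)=-\tfrac n2(\theta-\theta^*)^T\mathcal I(\theta-\theta^*)+o_p(n\delta_n^2).$$
With probability tending to one, this is negative on the whole sphere. A maximizer $\hat\theta$ of $\ell_R$ over $\|\theta-\theta^*\|\le\delta_n$ is then an interior point, and hence a local maximizer. $\square$

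### Proof of Theorem 3.2

With probability tending to one, $\hat\theta\in\mathcal B$. Since the derivatives of $H_n$ are bounded, $H_n(\hat\theta)\xrightarrow{p}H(\theta^*)$.

Let $f_n$ be a coordinate of $Z_n$. By Fubini's theorem and Lemma A.1,
$$E\{J(f_n)^{2k}\}=\int_{\mathcal B}E\|\nabla f_n(\theta)\|^{2k}\,d\theta=O(1).$$
Lemma A.2 holds for every realization of the data, so on the event $\hat\theta\in\mathcal B$,
$$|f_n(\hat\theta)-f_n(\theta^*)|\le c_k\,J(f_n)\,\|\hat\theta-\theta^*\|^{1/2}=O_p(1)\,o_p(1).$$
Hence $Z_n(\hat\theta)\xrightarrow{D}N_p(0,\tilde\Psi(\theta^*))$. By (1) and Slutsky's theorem, $\sqrt n(\hat\beta-\beta_0)\xrightarrow{D}N_p(0,\Psi)$, and consistency follows. $\square$
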